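# Exact Last-Iterate Rates for the Implicit Bias of Stochastic AdaGrad-Norm on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and how fast, stochastic AdaGrad-Norm finds the $\mathcal L^2$ max-margin direction in separable logistic regression. The known guarantee is a best-iterate rate $o(1/\ln^{(1-\epsilon)/2}n)$ under locally bounded noise. We show that sub-exponential noise suffices for convergence and that no heavier tail bound does. Under sub-Gaussian noise, the last iterate converges almost surely at rate $\sqrt{\ln\ln\ln n/\ln n}$, with an explicit constant that is attained. If the noise covariance has a nonzero limit, a square-integrable tail bound is enough, and an exact law of the iterated logarithm holds on every separable data set. For positive definite covariance in dimension at least two, the error has exact upper order either $\sqrt{\ln\ln\ln n/\ln n}$ or $\ln\ln n/\ln n$. A cone defined by the support vectors decides which.

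## 1 INTRODUCTION

When many classifiers fit the training data, the optimizer decides which one is returned. The basic example of this implicit bias is due to Soudry et al. (2018): on separable data, gradient descent (GD) on the cross-entropy loss turns towards the hard-margin SVM solution. This paper concerns the same phenomenon for stochastic AdaGrad-Norm (Ward et al., 2019),

$$S_n=S_{n-1}+\|G_n\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\,G_n, \tag{1}$$

where $G_n$ is an unbiased estimate of the gradient at $\theta_n$.

**Formulation of the convergence** Let $u$ be the unit max-margin direction and $\mathcal E_n:=\big\|\theta_n/\|\theta_n\|-u\big\|$. Jin et al. (n.d., Theorems 4.2 and 4.3) assume an affine variance bound, together with an almost sure bound on $G_n$ when the loss is small. They obtain

$$\mathcal E_n\to0,\qquad \min_{k\le n}\mathcal E_k=o\big(1/\ln^{(1-\epsilon)/2}n\big)\quad(0<\epsilon<1)\quad a.s. \tag{2}$$

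This gives no rate for the current iterate and no lower bound. It leaves the following question.

*Which noise preserves the max-margin bias, and what is the true rate of the last iterate?*

**Challenges in obtaining exact rates**

(I) Mini-batch noise vanishes with the loss, but general noise does not. The residual around the max-margin ray is then unbounded even for generic data, and its fluctuations have to be computed.

(II) The step size depends on the current sample, which biases the update. Since $\|\theta_n\|$ grows only logarithmically, a bias too small to affect convergence of the loss can still change the direction.

(III) On degenerate data, some support vectors constrain the fluctuations from one side only, so the dynamics do not decouple along subspaces.

**Related works** For GD, the directional error is $O(1/\ln n)$ on almost every data set and $O(\ln\ln n/\ln n)$ in general (Soudry et al., 2018). The max-margin bias extends to mini-batch SGD (Nacson et al., 2019) and to momentum (Wang et al., 2022). Diagonal AdaGrad (Qian & Qian, 2019) and mini-batch normalized steepest descent (Li et al., 2026) can select other directions. The stochastic results among these concern sampling noise.

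For AdaGrad-Norm with heavy-tailed noise, Liu (2026) and Jiang (2027) study convergence of the gradient norm, which does not determine the direction. To our knowledge, (2) is the strongest earlier directional result for (1) under general noise.

**Contributions**

(I) We identify the exact tail condition for the implicit bias (Theorem 4.1).

(II) We replace (2) by a faster rate that holds for the last iterate, under a weaker assumption and with an optimal constant (Theorem 4.2).

(III) For persistent noise, including all nonzero i.i.d. centered additive noise of finite variance, we obtain exact data-dependent laws (Theorem 4.3). No moment of order below two can replace the variance (Proposition 4.1).

Our proofs do not use (2).

## 2 PROBLEM FORMULATION

Let $\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\{0,1\}$ be linearly separable. Put $z_i:=(2y_i-1)x_i$ and $R:=\max_i\|z_i\|$. The loss and the SVM solution are

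$$g(\theta)=\frac1N\sum_{i=1}^N\ln\big(1+e^{-z_i^\top\theta}\big),\qquad \theta^*=\arg\min\{\|\theta\|:z_i^\top\theta\ge1\ \forall i\}.$$

The maximum margin is $\gamma:=1/\|\theta^*\|$, and $u=\gamma\theta^*$. The support vectors are indexed by $I:=\{i:z_i^\top\theta^*=1\}$. Define two cones,

$$\mathcal C:=\{x:z_i^\top x\ge0\ \forall i\in I\},\qquad \mathcal K:=\{x\in\mathcal C:x^\top\theta^*=0\}.$$

By the KKT conditions, $\theta^*=\sum_{i\in I}\lambda_iz_i$ with $\lambda_i\ge0$. Hence $x^\top\theta^*\ge0$ on $\mathcal C$. The vector $u$ is interior to $\mathcal C$.

**Remark 1.** The cone $\mathcal K$ contains the orthogonal complement of the support vectors, and equals it when all $\lambda_i>0$. In particular, $\mathcal K\ne\{0\}$ in the over-parametrized case $d>N$.

Write $x^\perp:=x-(u^\top x)u$, $\ln_2n:=\ln\ln n$ and $\ln_3n:=\ln\ln\ln n$. Computing the tangent of the angle between $\theta_n$ and $u$ shows that

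$$\theta_n=s_n\theta^*+r_n,\quad s_n>0,\quad \|r_n\|=o(s_n)\quad\Longrightarrow\quad\mathcal E_n=(\gamma+o(1))\,\|r_n^\perp\|/s_n. \tag{3}$$

The parameters $\alpha_0>0$, $S_0>0$ and $\theta_1$ are arbitrary. (If $S_0=0$, start after the first nonzero $G_n$.) Asymptotic statements hold almost surely, and their implied constants may be random.

## 3 STOCHASTIC GRADIENT SETTING

Let $(\mathscr F_n)$ be a filtration for which $G_n$ is $\mathscr F_{n+1}$-measurable. Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathscr F_n$, and $\xi_n:=G_n-\nabla g(\theta_n)$.

**Assumption 3.1.** *We have $\mathbb E_n\xi_n=0$ and $\mathbb E_n\|G_n\|^2\le\sigma^2$ for a constant $\sigma$.*

Because $\|\nabla g\|\le R$, this is equivalent to the affine variance bound $\mathbb E_n\|G_n\|^2\le M_0\|\nabla g(\theta_n)\|^2+a$ for unbiased $G_n$.

**Definition 3.1.** *A random variable $Z\ge1$ is an* envelope *of the noise if, for some $\delta_0>0$, we have $\mathbb P_n(\|\xi_n\|>t)\le\mathbb P(Z>t)$ on $\{g(\theta_n)<\delta_0\}$ for all $n$ and $t$.*

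The setting of (2) is the case of a constant envelope. The next assumption is used only in Theorem 4.3.

**Assumption 3.2** (persistent noise). *The noise has an envelope with $\mathbb EZ^2<\infty$, and $\mathbb E_n\xi_n\xi_n^\top\to\Gamma$ a.s. for a deterministic matrix $\Gamma\neq0$.*

**Mini-batch stochastic gradient** Put $h(\theta):=\frac1N\sum_i(1+e^{z_i^\top\theta})^{-1}$. Projecting onto $u$ and using the triangle inequality gives

$$\gamma h(\theta)\le\|\nabla g(\theta)\|\le Rh(\theta). \tag{4}$$

A mini-batch gradient has norm at most $RNh(\theta_n)$. It therefore satisfies the *strong growth condition* $\mathbb E_n\|G_n\|^2\le M_0\|\nabla g(\theta_n)\|^2$.

## 4 MAIN RESULTS

We begin with the noise that preserves the implicit bias.

**Theorem 4.1.** *Let $Z\ge1$ be a random variable.*

*(a) If $\mathbb Ee^{\lambda Z}<\infty$ for some $\lambda>0$, then $\mathcal E_n\to0$ a.s. for every separable data set and every noise with envelope $Z$ that satisfies Assumption 3.1.*

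*(b) Otherwise, there are a separable data set in $\mathbb R^2$ and independent centered $\xi_n$, with envelope $Z$ and $\mathbb E\|\xi_n\|^2\le1$, such that a.s. a subsequence of $\theta_n/\|\theta_n\|$ converges to a vector orthogonal to $u$.*

The next theorem gives the optimal general rate.

**Theorem 4.2.** *Let Assumption 3.1 hold, with an envelope satisfying $\mathbb Ee^{\lambda Z^2}<\infty$ for some $\lambda>0$. Then, on every separable data set,*

$$\limsup_{n\to\infty}\sqrt{\frac{\ln n}{\ln_3n}}\;\mathcal E_n\le2\sqrt2\,\alpha_0\gamma\quad a.s.$$

*On every data set with $\mathcal K\neq\{0\}$, equality holds for some bounded i.i.d. noise $\xi_n$.*

For persistent noise we can compute the rate on each individual problem.

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold, and set $A:=\alpha_0^2\Gamma/\operatorname{tr}\Gamma$. The following hold almost surely.*

*(a) On every separable data set,*

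$$\limsup_{n\to\infty}\sqrt{\frac{\ln n}{\ln_3n}}\;\mathcal E_n=2\gamma\sqrt{2a_{\mathcal K}},\qquad a_{\mathcal K}:=\max_{x\in\mathcal K,\ \|x\|\le1}x^\top Ax.$$

*Moreover, the margin gap satisfies $\gamma-\min_iz_i^\top\theta_n/\|\theta_n\|=O(\ln_2n/\ln n)$.*

*(b) If $\mathcal K=\{0\}$, then*

$$\limsup_{n\to\infty}\frac{\|\theta_n-\frac12(\ln n)\theta^*\|}{\ln_2n}=a_{\mathcal C}:=\max_{x\in\mathcal C,\ \|x\|=1}\frac{x^\top Ax}{x^\top\theta^*}.$$

*In this case $\limsup_n\frac{\ln n}{\ln_2n}\mathcal E_n$ is finite. It is positive unless $\Gamma$ is a multiple of $uu^\top$. If $\Gamma$ is a multiple of the identity, it equals $(2\alpha_0^2\gamma^2/d)\tan\varphi$, where $\varphi<\pi/2$ is the largest angle between $u$ and a nonzero vector of $\mathcal C$.*

**Intuition of the theorems** This paragraph is not used in the proofs. In the time $t=\ln n$, persistent noise acts like a Brownian motion with covariance $A$. The loss confines $\theta_n-\frac t2\theta^*$ near $\mathcal C$, and inside $\mathcal C$ this residual has drift $-\theta^*/2$. Along $\mathcal K$ there is no restoring force, so excursions reach size $\sqrt{t\ln\ln t}$. In the other directions they must overcome the drift, and reach only size $\ln t$.

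*Proof sketch.* Complete proofs are in Appendix B.

**Step 1:** We compare $\theta_n$ with an approximate gradient-flow curve, run on the random clock defined by the step sizes. Convexity bounds their distance by one scalar martingale, the accumulated step-size bias, and lower-order terms (Lemma A.6).

**Step 2:** The accumulated bias is $o(\ln n)$ for sub-exponential noise and $o(\sqrt{\ln n})$ for sub-Gaussian noise (Lemma A.4). This yields Theorem 4.1(a) and the bound in Theorem 4.2.

**Step 3:** Under persistent noise, the residual stays within $o(\ln_2n)$ of $\mathcal C$ and within $O(\ln_2n)$ of $\mathcal K$. This gives the upper bounds in Theorem 4.3.

**Step 4:** The support vectors never push against a direction $x\in\mathcal C$. Projecting onto such an $x$ gives the matching lower bounds. $\square$

For mini-batch noise, the same argument recovers the rates of GD for every $\alpha_0$.

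**Corollary 4.1.** *If $G_n$ is unbiased and satisfies the strong growth condition, then $\mathcal E_n=O(\ln_2n/\ln n)$ a.s. If in addition $\mathcal K$ is a subspace, then $\mathcal E_n=O(1/\ln n)$ a.s.*

Finally, the moment order in Assumption 3.2 cannot be lowered.

**Proposition 4.1.** *For every $p\in(1,2)$ there are a separable data set and i.i.d. centered noise, with finite moments of all orders below $p$, such that $\liminf_n\mathcal E_n>0$ a.s.*

## 5 EXAMPLE

Take $z_1=(1,t)$ and $z_2=(1,-t)$ with $t>0$, and standard Gaussian noise. Then $\gamma=1$, $\mathcal K=\{0\}$ and $\tan\varphi=1/t$. Hence

$$\limsup_n\frac{\ln n}{\ln_2n}\,\mathcal E_n=\frac{\alpha_0^2}t.$$

Now append a zero feature to both points and use standard Gaussian noise in $\mathbb R^3$. The cone $\mathcal K$ becomes the third axis, and the rate slows to

$$\limsup_n\sqrt{\frac{\ln n}{\ln_3n}}\,\mathcal E_n=\alpha_0\sqrt{8/3}.$$

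## 6 CONCLUSION

A tail bound guarantees the max-margin bias of stochastic AdaGrad-Norm exactly when it is sub-exponential. Under sub-Gaussian noise, the worst-case last-iterate rate is $\sqrt{\ln_3n/\ln n}$. Under persistent noise, the cones $\mathcal C$ and $\mathcal K$ and the covariance determine the rate. These results are asymptotic, and the lower bounds concern the last iterate. When $\mathcal K=\{0\}$ and the noise is anisotropic, we have found the exact constant for the residual, but not for the angle.

## A USEFUL LEMMAS

Martingales start at $M_1=0$. We write $\Delta M_k:=M_{k+1}-M_k$ and $\langle M\rangle_n:=\sum_{k<n}\mathbb E_k(\Delta M_k)^2$.

**Lemma A.1** (Hall & Heyde, 1980, Chapter 2; Stout, 1970; Freedman, 1975; Hoffman, 1952).

*(i) Let $Y_n\ge0$ be $\mathscr F_{n+1}$-measurable. Then $\sum Y_n<\infty$ a.s. on $\{\sum\mathbb E_nY_n<\infty\}$. If the $Y_n$ are uniformly bounded, then $\sum_{k<n}Y_k\sim\sum_{k<n}\mathbb E_kY_k$ a.s. on the complement.*

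*(ii) A square-integrable martingale $M$ converges a.s. on $\{\langle M\rangle_\infty<\infty\}$. On the complement, $M_n=o(\langle M\rangle_n)$ a.s. If the increments are uniformly bounded, then also $\limsup M_n/\sqrt{2\langle M\rangle_n\ln_2\langle M\rangle_n}=1$ a.s. there.*

*(iii) For a cone $\mathcal P=\{x:a_j^\top x\ge0,\ j=1,\dots,m\}$ there is $H>0$ such that $\operatorname{dist}(x,\mathcal P)\le H\max_j(-a_j^\top x)_+$ for all $x$.*

The next lemma is a martingale version of the logarithmic law for the largest rise of a random walk with negative drift (Dembo & Karlin, 1991). Its proof adapts the classical ladder-time argument.

**Lemma A.2.** *Let $M$ be a martingale with uniformly bounded increments and $\sum\mathbb E_n|\Delta M_n|^3<\infty$ a.s. For $\mu>0$ put $U_{m,n}:=M_n-M_m-\mu(\langle M\rangle_n-\langle M\rangle_m)$.*

*(i) Almost surely, $\max_{m\le n}U_{m,n}\le(\frac1{2\mu}+o(1))\ln(2+\langle M\rangle_n)+O(1)$.*

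*(ii) Suppose $\langle M\rangle_\infty=\infty$ a.s. Let $\mathcal G$ be an a.s. infinite set of times with $\{n\in\mathcal G\}\in\mathscr F_n$, whose consecutive elements $m<n$ satisfy $\langle M\rangle_n-\langle M\rangle_m=O(\ln(2+\langle M\rangle_n))$. Then*

$$\limsup_n\ \max_{m\in\mathcal G,\ m\le n}\frac{U_{m,n}}{\ln\langle M\rangle_n}\ge\frac1{2\mu}\quad a.s.$$

As in Wang et al. (2023) and Jin et al. (n.d.), we pass to a predictable step size at the cost of a telescoping error. For $n\ge1$ define

$$\eta_n:=\frac{\alpha_0}{\sqrt{S_{n-1}}},\quad\delta_n:=\frac1{\sqrt{S_{n-1}}}-\frac1{\sqrt{S_n}},\quad q_n:=\frac{\|G_n\|^2}{S_n},\quad b_n:=\alpha_0\mathbb E_n[\delta_nG_n],\quad B_n:=\sum_{k<n}\|b_k\|.$$

Then $\|\theta_{n+1}-\theta_n\|^2=\alpha_0^2q_n\le\alpha_0^2$, and

$$\theta_{n+1}-\theta_n=-\eta_n\nabla g(\theta_n)+b_n+\zeta_n, \tag{5}$$

where $\mathbb E_n\zeta_n=0$, $\|\zeta_n\|\le2\alpha_0$ and $\mathbb E_n\|\zeta_n\|^2\le\alpha_0^2\mathbb E_nq_n$. Assumption 3.1 is in force in the remaining lemmas.

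**Lemma A.3.** *Almost surely, $S_n=O(n(\ln n)^2)$, $g(\theta_n)\to0$ and $\sum\eta_n\|\nabla g(\theta_n)\|^2<\infty$.*

**Lemma A.4.** *If an envelope satisfies $\mathbb Ee^{\lambda Z^\beta}<\infty$ with $\lambda,\beta>0$, then $B_n=o((\ln n)^{1/\beta})$ a.s.*

The following curve is modeled on the first terms of the GD expansion of Soudry et al. (2018).

**Lemma A.5.** *There are $v,w\in\mathbb R^d$, with $v=0$ if $\mathcal K$ is a subspace, such that $c(s):=s\theta^*+(\ln s)v+w$ satisfies $-e^s\nabla g(c(s))=\theta^*+O(s^{-2})$ for $s\ge1$.*

**Lemma A.6.** *Set*

$$s_n:=\ln\Big(e+\sum_{k<n}\eta_k\Big),\quad\Lambda_n:=1+\ln\frac{S_{n-1}}{S_0},\quad\rho_n:=\theta_n-c(s_n),\quad\psi_n:=\sqrt{\Lambda_n+\|\rho_n\|^2},$$

*and $M^*_n:=\sum_{k<n}\rho_k^\top\zeta_k/\psi_k$. Then*

$$\|\theta_n-s_n\theta^*\|\le M^*_n+B_n+2\|v\|\ln s_n+O(\sqrt{\Lambda_n}). \tag{6}$$

*Furthermore, almost surely,*

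$$(\tfrac12-o(1))\ln n\le s_n\le\ln n+O(1),\quad\Lambda_n\le(1+o(1))\ln n,\quad M_n^*\le(\alpha_0+o(1))\sqrt{2\ln n\ln_3n}. \tag{7}$$

## B PROOFS OF LEMMAS AND THEOREMS

### B.1 PROOF OF LEMMA A.2

Let $X_n:=2\mu M_n-\sum_{k<n}\ln\mathbb E_ke^{2\mu\Delta M_k}$. Then $e^{X_n}$ is a martingale, and $|X_{n+1}-X_n|\le c_0$ for a deterministic $c_0$. Taylor's formula gives

$$\ln\mathbb E_ke^{2\mu\Delta M_k}=2\mu^2\mathbb E_k(\Delta M_k)^2+O(\mathbb E_k|\Delta M_k|^3).$$

Hence $X_n-X_m=2\mu U_{m,n}+O(1)$, uniformly in $m\le n$. On $\{\langle M\rangle_\infty<\infty\}$, $U_{m,n}$ is bounded and (i) is immediate. On the complement, $X_n\sim-2\mu^2\langle M\rangle_n$.

(i) Let $\tau_j:=\inf\{n:X_n\le-j\}$. The maximal inequality for nonnegative martingales gives

$$\mathbb P\Big(\tau_j<\infty,\ \sup_{n\ge\tau_j}X_n>-j+(1+\epsilon)\ln j\Big)\le j^{-1-\epsilon}.$$

So only finitely many of these events occur. Take $j=\lfloor-\min_{m\le n}X_m\rfloor$. Then $\tau_j\le n$, $j\to\infty$ and $j=O(\langle M\rangle_n)$. For large $n$ we get $X_n-\min_{m\le n}X_m\le1+(1+\epsilon)\ln j$, which proves (i).

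(ii) Define finite stopping times by $\sigma_1:=\min\mathcal G$ and

$$\sigma_j':=\min\{n>\sigma_j:X_n\le X_{\sigma_j}-1\},\qquad\sigma_{j+1}:=\min\{n\in\mathcal G:n\ge\sigma_j'\}.$$

Let $E_j\in\mathscr F_{\sigma_{j+1}}$ be the event that $X_n-X_{\sigma_j}\ge\ln j$ for some $n\in[\sigma_j,\sigma_j']$. Stop $e^{X_n-X_{\sigma_j}}$ at the first such $n$ or at $\sigma_j'$. The stopped martingale is bounded, so

$$1\le e^{-1}+je^{c_0}\,\mathbb P(E_j\mid\mathscr F_{\sigma_j}).$$

By Lemma A.1(i), infinitely many $E_j$ occur.

Since $U_{\sigma_j,\sigma_j'}$ is bounded below, part (i) with $\mu/2$ gives $\langle M\rangle_{\sigma_j'}-\langle M\rangle_{\sigma_j}=O(\ln\langle M\rangle_{\sigma_j'})$. Together with the hypothesis on $\mathcal G$, this yields $\langle M\rangle_{\sigma_{j+1}}=O(j\ln\langle M\rangle_{\sigma_{j+1}})$. Thus $\ln j\ge(1-o(1))\ln\langle M\rangle_{\sigma_{j+1}}$, and (ii) follows. $\square$

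### B.2 PROOF OF LEMMA A.3

Markov's inequality gives $\mathbb P(S_{2^j}>j^22^j)=O(j^{-2})$. By Borel–Cantelli and monotonicity, $S_n=O(n(\ln n)^2)$. In particular, $\sum\eta_n=\infty$.

The function $\ell(t)=\ln(1+e^{-t})$ satisfies $\ell''\le|\ell'|$ and $|\ell'(t+s)|\le e^{|s|}|\ell'(t)|$. Steps have length at most $\alpha_0$. With $h_n:=h(\theta_n)$, Taylor's formula, (4) and (5) therefore give

$$\mathbb E_ng(\theta_{n+1})\le g(\theta_n)-\gamma^2\eta_nh_n^2+Ch_n\,\mathbb E_n\big[\delta_n\|G_n\|+q_n\big]$$

for a deterministic $C$. Both $\delta_n\|G_n\|$ and $q_n$ are at most $m_n:=\|G_n\|^2/\sqrt{S_{n-1}S_n}$. By Cauchy–Schwarz and the bound $\delta_n\ge\|G_n\|^2/(2S_n\sqrt{S_{n-1}})$,

$$(\mathbb E_nm_n)^2\le\sigma^2\,\mathbb E_n\frac{\|G_n\|^2}{S_{n-1}S_n}\le\frac{2\sigma^2\eta_n}{\alpha_0}\,\mathbb E_n\delta_n.$$

Young's inequality now gives a deterministic $C'$ with

$$\mathbb E_n\Big[g(\theta_{n+1})+\frac{C'}{\sqrt{S_n}}\Big]\le g(\theta_n)+\frac{C'}{\sqrt{S_{n-1}}}-\frac{\gamma^2}2\eta_nh_n^2.$$

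By supermartingale convergence, $g(\theta_n)$ converges and $\sum\eta_nh_n^2<\infty$. Hence $h_n\to0$ along a subsequence. Along it every $z_i^\top\theta_n$ tends to infinity, so the limit of $g(\theta_n)$ is zero. The last claim follows from (4). $\square$

### B.3 PROOF OF LEMMA A.4

Let $K_n:=R+(3\lambda^{-1}\ln(n+1))^{1/\beta}$. By Lemma A.3 the envelope applies for all large $n$. For such $n$,

$$\|b_n\|\le\alpha_0K_n\mathbb E_n\delta_n+\alpha_0S_0^{-1/2}\,\mathbb E(Z+R-K_n)_+.$$

The last expectation is at most $(\mathbb EZ^2)^{1/2}\,\mathbb P(Z>K_n-R)^{1/2}=O(n^{-3/2})$. Also $\mathbb E\sum\mathbb E_n\delta_n\le S_0^{-1/2}$ by telescoping. Hence $\sum\|b_n\|/K_n<\infty$, and Kronecker's lemma gives $B_n=o(K_n)$. $\square$

### B.4 PROOF OF LEMMA A.5

Let $J:=\{i\in I:z_i\perp\mathcal K\}$ and $V:=\operatorname{span}\{z_i:i\in J\}$. For $x\in\mathcal K$, the sum $\sum\lambda_iz_i^\top x=0$ has nonnegative terms. So $\lambda_i>0$ implies $i\in J$, and $\theta^*\in V$.

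For each $i\in I\setminus J$, some $x\in\mathcal K$ has $z_i^\top x>0$. A multiple of the sum of these vectors gives $v\in\mathcal K$ with $z_i^\top v\ge2$ on $I\setminus J$. If $\mathcal K$ is a subspace, then $J=I$ and we take $v=0$.

Consider the convex function $\Phi(x):=x^\top\theta^*+\frac1N\sum_{i\in J}e^{-z_i^\top x}$ on $V$. Suppose $\Phi$ is nonincreasing along a direction $x\in V$. Then $z_i^\top x\ge0$ on $J$ and $x^\top\theta^*\le0$, which forces $x^\top\theta^*=0$. Thus $x+tv\in\mathcal K$ for large $t$. It follows that $z_i^\top x=0$ on $J$, so $x=0$.

Having no nonzero recession direction, $\Phi$ has a minimizer $w$. Stationarity reads $\frac1N\sum_{i\in J}e^{-z_i^\top w}z_i=\theta^*$.

Finally, consider the coefficient $e^s/(1+e^{z_i^\top c(s)})$. It equals $e^{-z_i^\top w}+O(e^{-s})$ for $i\in J$, is $O(s^{-2})$ for $i\in I\setminus J$, and is exponentially small for $i\notin I$. Summing over $i$ proves the lemma. $\square$

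### B.5 PROOF OF LEMMA A.6

Since $\eta_n$ is nonincreasing, $\eta_ne^{-s_n}=O(1/n)$. Hence $\eta_ne^{-s_n}=s_{n+1}-s_n+O(n^{-2})$. Put

$$\omega_n:=-\eta_n\nabla g(c(s_n))-\big(c(s_{n+1})-c(s_n)\big).$$

Lemma A.5 gives

$$\|\omega_n\|\le\|v\|\ln\frac{s_{n+1}}{s_n}+O\Big(\frac{s_{n+1}-s_n}{s_n^2}+\frac1{n^2}\Big),\qquad\text{so}\qquad\sum_{k<n}\|\omega_k\|\le\|v\|\ln s_n+O(1).$$

By (5), the increment of $\rho_n$ is

$$\Delta\rho_n=-\eta_n\big(\nabla g(\theta_n)-\nabla g(c(s_n))\big)+\zeta_n+b_n+\omega_n.$$

By convexity of $g$, the first term has nonpositive inner product with $\rho_n$. Concavity of the square root then yields

$$\psi_{n+1}\le\psi_n+\frac{\rho_n^\top\zeta_n}{\psi_n}+\|b_n\|+\|\omega_n\|+\frac{\|\Delta\rho_n\|^2}{2\sqrt{\Lambda_n}}+\sqrt{\Lambda_{n+1}}-\sqrt{\Lambda_n}.$$

Here $\|\Delta\rho_n\|^2\le2\alpha_0^2q_n+O(n^{-2})$. Since $q_n\le\min(1,\Lambda_{n+1}-\Lambda_n)$ and $\Lambda_n\geq 1$, we have $q_n/\sqrt{\Lambda_n}\le3(\sqrt{\Lambda_{n+1}}-\sqrt{\Lambda_n})$. Summing over $n$ and using $\|\theta_n-s_n\theta^*\|\le\psi_n+\|v\|\ln s_n+\|w\|$ proves (6).

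The first two bounds in (7) follow from $S_0\le S_n=O(n(\ln n)^2)$. By Lemma A.1(i),

$$\langle M^*\rangle_n\le\alpha_0^2\sum_{k<n}\mathbb E_kq_k\le(\alpha_0^2+o(1))\Lambda_n+O(1). \tag{8}$$

Lemma A.1(ii) now gives the third. $\square$

### B.6 PROOF OF THEOREM 4.1

(a) Lemma A.4 with $\beta=1$ and Lemma A.6 give $\|\theta_n-s_n\theta^*\|=o(s_n)$. Apply (3).

(b) We use rare large noise values whose absence leaves a systematic drift. Jiang (2027) uses this device in counterexamples for the gradient norm.

Take $x_1=-x_2=(1,0)$, $y_1=1$ and $y_2=0$, so that $z_1=z_2=u=(1,0)$. The noise will act on the second coordinate only. The first coordinate $\theta_n^{(1)}$ then increases at each step by at most $\eta_1/(1+e^{\theta_n^{(1)}})$. So $e^{\theta_n^{(1)}}$ has bounded increments, and

$$|\theta_n^{(1)}|\le\ln n+O(1). \tag{9}$$

As $Z$ has no exponential moment, $\liminf_{t\to\infty}t^{-1}\ln(1/\mathbb P(Z>t))=0$. We can therefore choose $a_j\ge j^3$ inductively so that

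$$\mathbb P(Z>a_j)\ge e^{-a_j/j^3},\qquad\ell_j:=\lceil e^{a_j/j^3}\rceil\ge\max\{a_j^2,\ \ell_1+\dots+\ell_{j-1}\}.$$

Divide time into consecutive blocks of lengths $\ell_j$. In block $j$, let $\xi_n:=(0,\,a_j(p_j-Y_n))$, where the $Y_n$ are independent Bernoulli variables with mean $p_j:=1/(j^2\ell_j)$.

This noise is centered, with variance at most $a_j^2p_j\le1$. Its norm is at most $a_j$, and exceeds $1$ with probability at most $p_j\le\mathbb P(Z>a_j)$. So $Z$ is an envelope.

Since $\sum_j\ell_jp_j<\infty$, a.s. $Y_n=0$ for all large $n$. As $\sum_j\ell_ja_j^2p_j^2<\infty$, we get $\sum\|\xi_n\|^2<\infty$. Lemma A.3 then gives $S_n=O(1+\sqrt{S_n})$, so $S_\infty<\infty$.

The second coordinate is eventually decreasing. During each late block $j$, it falls by at least $\alpha_0a_j/(j^2\sqrt{S_\infty})$. At the end of that block, (9) gives $|\theta_n^{(1)}|\le a_j/j^3+O(1)$. Along the block ends, therefore, $\theta_n/\|\theta_n\|\to(0,-1)$. $\square$

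### B.7 PROOF OF THEOREM 4.2

Lemma A.4 with $\beta=2$ and Lemma A.6 give

$$\|\theta_n-s_n\theta^*\|\le(\alpha_0+o(1))\sqrt{2\ln n\ln_3n}.$$

The bound follows from (3) and $s_n\ge(\frac12-o(1))\ln n$.

For equality, choose a unit vector $x\in\mathcal K$ and let $\xi_n=\pm x$ with independent fair signs. Theorem 4.3(a), proved next, applies with $a_{\mathcal K}=\alpha_0^2$. $\square$

### B.8 PROOF OF THEOREM 4.3

**Step 1: the noise.** We claim that

$$S_n/n\to\operatorname{tr}\Gamma,\qquad B_\infty<\infty,\qquad\sum\mathbb E_n\|\zeta_n\|^3<\infty,\qquad n\,\mathbb E_n\zeta_n\zeta_n^\top\to A. \tag{10}$$

By Lemma A.3, $\mathbb E_n\|G_n\|^2\to\operatorname{tr}\Gamma$, and $g(\theta_n)<\delta_0$ for all large $n$. When $g(\theta_n)<\delta_0$, the norm $\|G_n\|$ is conditionally dominated by $W:=Z+R$.

Let $Y_n:=\mathbf 1\{g(\theta_n)<\delta_0\}\min(\|G_n\|^2,n)$. The condition $\mathbb EW^2<\infty$ has three consequences:

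- $\sum\mathbb P(W^2>n)<\infty$, so $Y_n=\|G_n\|^2$ eventually.
- $\sum n^{-2}\,\mathbb E[\min(W^2,n)^2]<\infty$, so $\frac1n\sum_{k\le n}(Y_k-\mathbb E_kY_k)\to0$ by martingale convergence and Kronecker's lemma.
- $\mathbb E(W^2-n)_+\to0$, so $\mathbb E_nY_n\to\operatorname{tr}\Gamma$.

This proves the first claim. In particular, eventually $S_{n-1}\ge c_0n$ with $c_0:=\frac12\operatorname{tr}\Gamma$.

Put $t_n:=\|G_n\|/\sqrt{S_{n-1}}$. Both $\delta_n\|G_n\|$ and $q_n^{3/2}$ are at most $\min(t_n,t_n^3)$, and $\mathbb E_n\|\zeta_n\|^3\le8\alpha_0^3\mathbb E_nq_n^{3/2}$. For $t\ge0$ we have

$$\sum_n\min\big(tn^{-1/2},\,t^3n^{-3/2}\big)\le Ct^2.$$

Taking expectations at $t=W/\sqrt{c_0}$ proves the second and third claims.

Lastly, $\zeta_n=-\eta_n(\tilde G_n-\mathbb E_n\tilde G_n)$ with $\tilde G_n:=G_n/\sqrt{1+t_n^2}$. For large $n$,

$$\mathbb E_n\|G_n-\tilde G_n\|^2\le\mathbb E\big[W^2\min(1,W^2/(c_0n))\big]\to0.$$

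So the conditional covariance of $\tilde G_n$ tends to $\Gamma$. Since $n\eta_n^2\to\alpha_0^2/\operatorname{tr}\Gamma$, (10) is proved.

**Step 2: the residual.** Let $r_n:=\theta_n-\frac12(\ln n)\theta^*$. By (10), $s_n=\frac12\ln n+O(1)$ and $\Lambda_n\sim\ln n$. Lemma A.6 and (3) give

$$\|r_n\|=O(\sqrt{\ln n\ln_3n}),\qquad\|r_n-\rho_n\|=O(\ln_2n),\qquad\mathcal E_n=(2\gamma+o(1))\frac{\|r_n^\perp\|}{\ln n}. \tag{11}$$

For $i\notin I$, the sequence $\eta_ne^{-z_i^\top\theta_n}=n^{-(1+z_i^\top\theta^*)/2+o(1)}$ is summable. Hence (5) becomes

$$r_{n+1}-r_n=\frac{F_n}n+\zeta_n+\tilde b_n,\qquad F_n:=\sum_{i\in I}p_{n,i}z_i-\frac{\theta^*}2,\qquad\sum\|\tilde b_n\|<\infty, \tag{12}$$

where $p_{n,i}:=n\eta_n/\big(N(1+e^{z_i^\top\theta_n})\big)$. There are $c_1,c_2>0$ such that, for $i\in I$ and large $n$,

$$c_1e^{-z_i^\top r_n}\le p_{n,i}\le c_2e^{-z_i^\top r_n}.$$

Also, $q_k\le\ln(S_k/S_{k-1})$ and (10) give

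$$\sum_{k=m}^{n-1}\|r_{k+1}-r_k\|^2=O(1+\ln(n/m))\quad\text{uniformly in }m\le n. \tag{13}$$

**Step 3: a drift criterion.** Let $\mathcal P$ be $\mathcal C$ or $\mathcal K$, and let $\Pi$ be the Euclidean projection onto it. Put $D_n:=\|r_n-\Pi r_n\|$ and $\nu_n:=(r_n-\Pi r_n)/D_n$, with $\nu_n:=0$ if $D_n=0$. For rational $\mu>0$, consider the following property of a trajectory.

$(\mathrm H_\mu)$: For each $\epsilon>0$ there is $\kappa>0$ such that $\nu_n^\top F_n\le-\mu\,\nu_n^\top A\nu_n-\kappa$ for all large $n$ with $D_n\ge\epsilon\ln_2n$.

Assume $(\mathrm H_\mu)$ and fix $\epsilon$. When $D_k>0$,

$$D_{k+1}\le\|r_{k+1}-\Pi r_k\|\le D_k+\nu_k^\top(r_{k+1}-r_k)+\frac{\|r_{k+1}-r_k\|^2}{2D_k}.$$

By (10), the martingale $M_n:=\sum_{k<n}\nu_k^\top\zeta_k$ has $\mathbb E_k(\Delta M_k)^2=(\nu_k^\top A\nu_k+o(1))/k$. In particular, $\langle M\rangle_n=O(\ln n)$.

Take $n_0$ large, and suppose that $n_0\le m\le n$ and $D_k\ge\epsilon\ln_2k$ for $m\le k<n$. Sum the last display over these $k$, using (12). By (13), the quadratic terms and the $o(1)/k$ errors total at most $\frac\kappa2\ln(n/m)+O(1)$. Lemma A.2(i) therefore gives

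$$D_n+\frac\kappa2\ln\frac nm\le D_m+U_{m,n}+O(1)\le D_m+\Big(\frac1{2\mu}+o(1)\Big)\ln_2n. \tag{14}$$

Given $n$, take the smallest admissible $m$. Steps are bounded, so $D_m\le\epsilon\ln_2n+O(1)$. Letting $\epsilon\to0$, we conclude that, outside one null set,

$$(\mathrm H_\mu)\quad\Longrightarrow\quad\limsup_n D_n/\ln_2n\le1/(2\mu). \tag{15}$$

**Step 4: confinement to the cones.** For both cones and all $i\in I$, we have $z_i^\top\Pi r_n\ge0$. Thus $z_i^\top\nu_n\le z_i^\top r_n/D_n$. Moreover, $p_{n,i}z_i^\top r_n\le c_2$ for large $n$.

Take $\mathcal P=\mathcal C$. By Lemma A.1(iii), some $i\in I$ has $z_i^\top r_n\le-D_n/H$. Therefore

$$\nu_n^\top F_n\le\frac{Nc_2}{D_n}-\frac{c_1}He^{D_n/H}+\frac{\|\theta^*\|}2.$$

The right side tends to $-\infty$ as $D_n\to\infty$. So $(\mathrm H_\mu)$ holds for every $\mu$, and

$$\operatorname{dist}(r_n,\mathcal C)=o(\ln_2n). \tag{16}$$

Now take $\mathcal P=\mathcal K$. The same two observations give

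$$\nu_n^\top F_n\le\frac{Nc_2}{D_n}-\frac12\nu_n^\top\theta^*,\qquad\text{where }\nu_n^\top\theta^*=\frac{r_n^\top\theta^*}{D_n}. \tag{17}$$

Apply Lemma A.1(iii) to $\mathcal K=\{x\in\mathcal C:x^\top\theta^*\le0\}$. With (16), it gives $D_n\le H'(r_n^\top\theta^*)_++o(\ln_2n)$. Hence $\nu_n^\top\theta^*\ge1/(2H')$ for all large $n$ with $D_n\ge\epsilon\ln_2n$. So $(\mathrm H_\mu)$ holds for small $\mu$, and

$$\operatorname{dist}(r_n,\mathcal K)=O(\ln_2n). \tag{18}$$

**Step 5: part (a).** The vectors $\rho_n/\psi_n$ lie in the unit ball. By (11) and (18), their distance to $\mathcal K$ is $O(\ln_2n/\sqrt{\ln n})$, which tends to zero. Thus (10) gives $\langle M^*\rangle_n\le(a_{\mathcal K}+o(1))\ln n$. By (6) and Lemma A.1(ii),

$$\limsup_n\frac{\|r_n\|}{\sqrt{2\ln n\ln_3n}}\le\sqrt{a_{\mathcal K}}.$$

If $a_{\mathcal K}>0$, let $x\in\mathcal K$ be a unit maximizer. Then $x\perp u$ and $x^\top F_n\ge0$, so

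$$\|r_n^\perp\|\ge x^\top r_n\ge\sum_{k<n}x^\top\zeta_k-O(1).$$

The predictable variation of this martingale is asymptotic to $a_{\mathcal K}\ln n$. Lemma A.1(ii) gives the matching lower bound, and (11) gives the law for $\mathcal E_n$.

For the margin, (11) and (16) give $\min_iz_i^\top\theta_n\ge\frac12\ln n-o(\ln_2n)$. Since $|u^\top r_n|\le\operatorname{dist}(r_n,\mathcal K)$,

$$\|\theta_n\|=\frac{\ln n}{2\gamma}+u^\top r_n+O\Big(\frac{\|r_n\|^2}{\ln n}\Big)=\frac{\ln n}{2\gamma}+O(\ln_2n).$$

Dividing proves the bound on the margin gap.

**Step 6: the residual in part (b).** Now $\mathcal P=\mathcal K=\{0\}$, so $D_n=\|r_n\|$. By compactness, $x^\top\theta^*$ is bounded away from zero on the unit vectors of $\mathcal C$. Hence $a_{\mathcal C}<\infty$ and $\varphi<\pi/2$. Also $a_{\mathcal C}>0$, because $\mathcal C$ has interior and $A\ne0$.

If $\mu<1/(2a_{\mathcal C})$, then $\mu x^\top Ax-\frac12x^\top\theta^*$ is uniformly negative on those unit vectors. By (16), $\operatorname{dist}(\nu_n,\mathcal C)\to0$ along the times with $D_n\ge\epsilon\ln_2n$. So (17) gives $(\mathrm H_\mu)$, and (15) gives $\limsup\|r_n\|/\ln_2n\le a_{\mathcal C}$.

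For the converse, we show that every fixed $x\in\mathcal C$ with $x^\top Ax>0$ satisfies

$$\limsup_n\frac{x^\top r_n}{\ln_2n}\ge\frac{x^\top Ax}{x^\top\theta^*}\quad a.s. \tag{19}$$

Let $\mathcal G:=\{n\ge3:\|r_n\|<\epsilon\ln_2n\}$. By (14), $\mathcal G$ is infinite, and its consecutive elements $m<n$ satisfy $\ln(n/m)=O(\ln_2n)$. The martingale $M_n:=\sum_{k<n}x^\top\zeta_k$ has $\mathbb E_k(\Delta M_k)^2\sim x^\top Ax/k$. So Lemma A.2(ii) applies to it, and $\ln\langle M\rangle_n\sim\ln_2n$.

Choose any $\mu>x^\top\theta^*/(2x^\top Ax)$ in that lemma. For large $k$,

$$\frac{x^\top F_k}k\ge-\frac{x^\top\theta^*}{2k}\ge-\mu\,\mathbb E_k(\Delta M_k)^2.$$

By (12), for all $m\in\mathcal G$ with $m\le n$,

$$x^\top r_n\ge U_{m,n}-\epsilon\|x\|\ln_2n-O(1).$$

Thus the left side of (19) is at least $1/(2\mu)-\epsilon\|x\|$. Letting $\epsilon$ and $\mu$ decrease to their bounds proves (19). Taking for $x$ a maximizer in the definition of $a_{\mathcal C}$ proves the law for the residual.

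**Step 7: the angle in part (b).** By (16), $\|r_n^\perp\|\le\|r_n\|\sin\varphi+o(\ln_2n)$. So (11) gives

$$\limsup_n\frac{\ln n}{\ln_2n}\,\mathcal E_n\le2\gamma a_{\mathcal C}\sin\varphi. \tag{20}$$

Suppose $\Gamma$ is a multiple of the identity. Then $a_{\mathcal C}=\alpha_0^2\gamma/(d\cos\varphi)$, attained at a unit vector $x$ at angle $\varphi$ to $u$. By Step 6, $x^\top r_n/\ln_2n\to a_{\mathcal C}$ along a subsequence, while $\|r_n\|/\ln_2n\le a_{\mathcal C}+o(1)$. Hence $r_n/\ln_2n\to a_{\mathcal C}x$ along that subsequence. So (20) is an equality, with the stated value.

Finally, suppose only that $\Gamma$ is not a multiple of $uu^\top$. Then some $f\perp u$ has $f^\top Af>0$. Scale $f$ and choose its sign so that $x:=u+f\in\mathcal C$ and $u^\top Af\ge0$. Then $x^\top Ax>u^\top Au$ and $x^\top\theta^*=1/\gamma$.

Consider the event $\|r_n^\perp\|=o(\ln_2n)$. On it, (16) forces $\nu_n\to u$ along the times with $D_n\ge\epsilon\ln_2n$. By (17), $(\mathrm H_\mu)$ then holds whenever $2\mu\gamma\,u^\top Au<1$. So (15) gives

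$$\limsup_n\frac{x^\top r_n}{\ln_2n}\le\limsup_n\frac{\|r_n\|}{\ln_2n}\le\gamma\,u^\top Au<\gamma\,x^\top Ax.$$

This contradicts (19), so the event is null. By (11), the limit superior in (20) is positive. $\square$

### B.9 PROOF OF COROLLARY 4.1

Strong growth and Lemma A.3 give $\sum\mathbb E_n\|G_n\|^2/\sqrt{S_{n-1}}<\infty$. By Lemma A.1(i), $\sum\|G_n\|^2/\sqrt{S_{n-1}}<\infty$. This sum dominates $\sqrt{S_\infty}-\sqrt{S_0}$, so $S_\infty<\infty$.

Thus $s_n=\ln n+O(1)$ and $\Lambda_n=O(1)$, and $M^*$ converges by (8). Since $\delta_n\|G_n\|\le\|G_n\|^2/\sqrt{S_0S_{n-1}}$, we also have $B_\infty<\infty$. Now (6) gives

$$\|\theta_n-(\ln n)\theta^*\|\le2\|v\|\ln_2n+O(1).$$

Both claims follow from (3) and Lemma A.5. $\square$

### B.10 PROOF OF PROPOSITION 4.1

Use the data set of B.6 and the noise $\xi_n:=(0,X_n-\mathbb EX_1)$, where the $X_n$ are i.i.d. with $\mathbb P(X_1>t)=t^{-p}$ for $t\ge1$. The bound (9) still holds. Since the variance is infinite, the strong law gives $S_n/n\to\infty$.

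Put $H_n:=S_{n-1}+\|\nabla g(\theta_n)\|^2$, $t_n:=(X_n-\mathbb EX_1)/\sqrt{H_n}$ and $V_n:=\sum_{k<n}H_k^{-p/2}$. Then

$$S_n=H_n(1+t_n^2),\qquad\theta^{(2)}_{n+1}-\theta^{(2)}_n=-\frac{\alpha_0t_n}{\sqrt{1+t_n^2}}.$$

For continuous $f$ with $|f(t)|\le C\min(|t|,t^2)$,

$$H_n^{p/2}\,\mathbb E_nf(t_n)\to p\int_0^\infty f(t)\,t^{-p-1}\,dt. \tag{21}$$

Indeed, $\{t_n<0\}$ contributes $O(1/H_n)$ to the expectation. On $\{t_n\ge0\}$, a change of variables and dominated convergence give the limit.

Apply (21) to $\ln(1+t^2)$ and to its square. Lemma A.1(ii) gives $\sum_{k<n}\ln(1+t_k^2)=O(1+V_n)$. This sum differs from $\ln(S_{n-1}/S_0)$ by at most $\sum_{k<n}1/S_{k-1}=o(\ln n)$. Hence $\ln n=O(V_n)$.

Next apply (21) to $t-t/\sqrt{1+t^2}$, which is positive for $t>0$, and to $t^2/(1+t^2)$. Since $\mathbb E_nt_n=0$, Lemma A.1(ii) gives $\theta_n^{(2)}\sim cV_n$ for some $c>0$. Thus $\liminf\theta_n^{(2)}/\ln n>0$, and (9) yields $\liminf\mathcal E_n>0$. $\square$
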